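\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\ABA}{\mathrm{ABA}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\PT}{\mathsf P}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\nOP}{\mathsf{nOP}}
\newcommand{\Sig}[1]{\Sigma^{\mathsf P}_{#1}}
\newcommand{\Pii}[1]{\Pi^{\mathsf P}_{#1}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\sstb}{\textit{set-stb}}
\newcommand{\pb}[2]{\mathbf{#1}_{#2}}

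\title{A Complexity Dichotomy for Bipolar Argumentation\\ with Collective Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bipolar Assumption-Based Argumentation (ABA), where every rule has one premise, has the same complexity as abstract argumentation. We study how far this extends when several premises may jointly support an assumption. We consider every hereditary class of support rules with bounded body size, and leave all other rules unrestricted, apart from treating facts separately. A single parameter, the \emph{dimension}, governs the answer. If it is unbounded on the class, then verification, non-empty existence and credulous acceptance under admissible and preferred semantics, and sceptical preferred acceptance, all rise by one level of the polynomial hierarchy. If it is bounded and no collective support lies on a cycle, then the whole classification of bipolar ABA remains valid. This is an exact dichotomy for classes without such cycles. For classes of bounded dimension with such cycles, we verify admissibility in quasi-polynomial time.
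\end{abstract}

\section{Introduction}

Agents in a debate both attack and support one another's claims, and bipolar argumentation models the two relations together. Several readings of support are captured by bipolar Assumption-Based Argumentation (ABA) \cite{CST}. Karamlou, \v{C}yras and Toni \cite{KCT} classified six computational problems for bipolar ABA under three semantics, and found each to have the same complexity as in abstract argumentation \cite{Dung}. Their result depends on every rule having a single premise. Yet support is often collective, as when two pieces of evidence establish a claim that neither establishes alone. They left open the effect of longer rule bodies and of facts.

The two extremes are now understood. Unrestricted ABA lies one level higher in the polynomial hierarchy for the main admissibility-based problems \cite{DNT,CHT}. The lower complexity is retained by flat ABA, where assumptions are never derived, and Lehtonen et al.\ \cite{LRTUW} showed that credulous acceptance also stays in $\NP$ for additive and atomic ABA. These are sufficient conditions. They do not say which patterns of collective support cause the increase.

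In this paper, we answer that question for hereditary classes of support rules with bounded body size, with no restriction on how attacks are derived. We define the dimension of a set of rules, which counts how many collective rules can be left unfired independently of each other. We show that \emph{every} such class of unbounded dimension has the higher complexity. Conversely, if the dimension is bounded and no collective support lies on a cycle, then all eighteen results of \cite{KCT} continue to hold. Bipolar ABA lies in the case of dimension zero, as do flat and additive ABA once facts are added. If collective supports may lie on cycles, bounded dimension still gives a quasi-polynomial test for admissibility. We do not obtain a polynomial one in that case.

Section~\ref{sec:back} fixes notation and recalls known results. Section~\ref{sec:comp} states the dichotomy and derives it from two algorithms, which are given in Section~\ref{sec:alg}. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:conc} concludes.

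\section{Background}\label{sec:back}

\subsection{Argumentation}

A \emph{rule} $z\leftarrow a_1,\dots,a_k$ has a sentence $z$ as its \emph{head} and a set of $k$ sentences as its \emph{body}. It is a \emph{fact} if $k=0$, \emph{unary} if $k=1$ and \emph{collective} if $k\ge2$. A \emph{model} of a rule set $S$ is a set of sentences that contains the head of every rule of $S$ whose body it contains. We say that $S$ \emph{derives} from $B$ the members of the least model containing $B$. That model is computable in polynomial time.

An \emph{ABA framework} \cite{BDKT} is a tuple $\F=(\mathcal L,\mathcal R,\A,\overline{\phantom a})$. Here $\mathcal L$ is a finite set of sentences, $\mathcal R$ is a set of rules over $\mathcal L$, $\A\subseteq\mathcal L$ is a non-empty set of \emph{assumptions}, and each $a\in\A$ has a \emph{contrary} $\overline a\in\mathcal L$. For $B\subseteq\A$, let $\Th(B)$ be the set of sentences that $\mathcal R$ derives from $B$, and let $\Cl(B)=\Th(B)\cap\A$. The set $B$ is \emph{closed} if $\Cl(B)=B$. It \emph{attacks} an assumption $a$, and every set containing $a$, if $\overline a\in\Th(B)$. It is \emph{conflict-free} if it does not attack itself. It \emph{defends} $a$ if it attacks every closed set that attacks $a$.

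A closed, conflict-free set $E$ is
\begin{itemize}
\item \emph{admissible} ($\adm$) if it defends all its members;
\item \emph{preferred} ($\prf$) if it is maximal among the admissible sets;
\item \emph{set-stable} ($\sstb$) if it attacks $\Cl(\{a\})$ for all $a\in\A\setminus E$.
\end{itemize}
A framework is \emph{bipolar} if each rule has one assumption as its body and an assumption or a contrary as its head.

An abstract argumentation framework (AF) is a directed graph. We regard it as the ABA framework with one assumption per vertex, distinct new contraries, and a rule $\overline b\leftarrow a$ for each arc $(a,b)$. This preserves admissible and preferred extensions, and stable extensions become set-stable ones. In all constructions below, contraries are distinct new non-assumptions, and ``let $a$ attack $b$'' means adding the rule $\overline b\leftarrow a$.

\subsection{Elements of Complexity}

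For a semantics $\sigma$ we study the six problems of \cite{KCT}:
\begin{itemize}
\item $\pb{EX}\sigma$ and $\pb{NE}\sigma$: is there a $\sigma$ extension, respectively a non-empty one?
\item $\pb{VER}\sigma$: is a given set a $\sigma$ extension?
\item $\pb{CA}\sigma$ and $\pb{SA}\sigma$: is a given sentence in $\Th(E)$ for some, respectively every, $\sigma$ extension $E$?
\item $\pb{EE}\sigma$: list all $\sigma$ extensions.
\end{itemize}
We write $N$ for the input size. An enumeration algorithm is \emph{output-polynomial} if its running time is polynomial in $N$ and the number of solutions. The entry $\nOP$ means that no such algorithm exists unless $\PT=\NP$. Table~\ref{tab:low} holds for AFs \cite{DD,KPW} and for bipolar ABA \cite{KCT}.

\begin{table}[h]
\centering
\caption{Complexity of AFs and bipolar ABA (``-c'' means complete).}\label{tab:low}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
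 & \textbf{EX} & \textbf{NE} & \textbf{VER} & \textbf{CA} & \textbf{SA} & \textbf{EE}\\\hline
$\adm$ & always yes & $\NP$-c & $\PT$ & $\NP$-c & always no & $\nOP$\\\hline
$\prf$ & always yes & $\NP$-c & $\coNP$-c & $\NP$-c & $\Pii2$-c & $\nOP$\\\hline
$\sstb$ & $\NP$-c & $\NP$-c & $\PT$ & $\NP$-c & $\coNP$-c & $\nOP$\\\hline
\end{tabular}
\end{table}

For $\varphi$ in conjunctive normal form (CNF), deciding $\forall Y\,\neg\varphi$ is $\coNP$-complete, deciding $\exists X\forall Y\,\neg\varphi$ is $\Sig2$-complete, and deciding $\forall W\exists X\forall Y\,\neg\varphi$ is $\Pii3$-complete \cite{Wrathall}.

\section{Complexity Results}\label{sec:comp}

We first isolate the rules that can contribute to deriving an assumption. Let $V_\F$ be the least set that contains $\A$ and contains the body of every rule whose head it contains. The \emph{support rules} $S_\F$ are the rules with head in $V_\F$.

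For a rule set $S$, let $S[V']$ consist of the rules all of whose sentences lie in $V'$. A non-empty class $\C$ of finite rule sets is \emph{hereditary} if it is closed under renaming sentences and under $S\mapsto S[V']$. It has \emph{rank} at most $r$ if every body has between $1$ and $r$ sentences. We write $\ABA[\C]$ for the frameworks without facts such that $S_\F\in\C$. Their other rules may have any size and may be chained in any way. Inputs are promised to lie in $\ABA[\C]$, so $\C$ need not be decidable.

\begin{definition}
A \emph{pick} for a set $D$ of collective rules chooses one body sentence from each rule of $D$. The set $D\subseteq S$ is \emph{independent} in $S$ if every pick for $D$ is contained in a model of $S$ that contains no head of $D$. The \emph{dimension} of $S$ is the largest size of an independent set.
\end{definition}

Subsets of independent sets are independent. The \emph{dependency graph} of $S$ has an arc from each body sentence of a rule to its head. We call $S$ \emph{non-recursive} if no arc of a collective rule lies on a cycle. Cycles of unary rules are allowed.

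\begin{example}\label{ex}
Sets of unary rules are non-recursive and have dimension $0$. The rules $z_i\leftarrow x_i,y_i$ for $i\le k$, on $3k$ distinct sentences, have dimension $k$.

For a less immediate case, take $r$ disjoint pools of weighted evidence and a separate set of claims, each with a threshold. Include $z\leftarrow a_1,\dots,a_r$ exactly when each $a_j$ is in pool $j$ and the total weight reaches the threshold of $z$. These rule sets form a hereditary, non-recursive class of dimension at most $r-1$. Indeed, given $r$ rules, consider for each $s\le r$ the pick that takes pool $i+s \pmod r$ from the $i$th rule. These $r$ picks use every body position once. So one of them weighs at least the smallest of the $r$ thresholds, and derives the corresponding head.
\end{example}

\begin{theorem}\label{thm:main}
Let $r\ge2$ and let $\C$ be a hereditary class of rank at most $r$.
\begin{enumerate}
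\item[(i)] If the dimension is unbounded on $\C$, then Table~\ref{tab:high} holds for $\ABA[\C]$.
\item[(ii)] If the dimension is bounded on $\C$ and every member of $\C$ is non-recursive, then Table~\ref{tab:low} holds for $\ABA[\C]$.
\item[(iii)] If the dimension is bounded on $\C$, then $\pb{VER}\adm$ for $\ABA[\C]$ is solvable in time $N^{O(\log N)}$. The other decision problems satisfy the upper bounds of Table~\ref{tab:low} with time $N^{O(\log N)}$ in place of polynomial time.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Complexity of $\ABA[\C]$ when the dimension is unbounded.}\label{tab:high}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
 & \textbf{EX} & \textbf{NE} & \textbf{VER} & \textbf{CA} & \textbf{SA} & \textbf{EE}\\\hline
$\adm$ & always yes & $\Sig2$-c & $\coNP$-c & $\Sig2$-c & always no & $\nOP$\\\hline
$\prf$ & always yes & $\Sig2$-c & $\Pii2$-c & $\Sig2$-c & $\Pii3$-c & $\nOP$\\\hline
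$\sstb$ & $\NP$-c & $\NP$-c & $\PT$ & $\NP$-c & $\coNP$-c & $\nOP$\\\hline
\end{tabular}
\end{table}

\begin{corollary}
Let $\C$ be hereditary and of bounded rank. If its members are non-recursive and $\PT\ne\NP$, then Table~\ref{tab:low} holds for $\ABA[\C]$ iff the dimension is bounded on $\C$. In general, if $\NP\not\subseteq\mathsf{DTIME}(N^{O(\log N)})$, then $\pb{VER}\adm$ for $\ABA[\C]$ is $\coNP$-complete iff the dimension is unbounded on $\C$.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:main}, whose three parts we call cases (i)--(iii). The empty rule set is in $\C$, so every AF is in $\ABA[\C]$. Hence \emph{all lower bounds of Table~\ref{tab:low} hold in all three cases}.

\subsection{Prerequisite Results}

The upper bounds rest on the following result, proved in Section~\ref{sec:alg}. A set \emph{avoids} $Z$ if it is disjoint from $Z$.

\begin{proposition}\label{prop:list}
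Fix $r\ge2$ and $d\ge1$. Let $S$ be a rule set over a finite set $V$, possibly with facts, with bodies of size at most $r$ and dimension at most $d$. Given $S$ and $Z\subseteq V$, one can list a family containing every maximal $Z$-avoiding model $M\subseteq V$
\begin{enumerate}
\item[(a)] in time $N^{O(3^rd)}$ if $S$ is non-recursive;
\item[(b)] in time $N^{O(\log N)}$ in general.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:defence}
Let $\F$ be any framework, let $E\subseteq\A$, and let $Z$ be the set of assumptions attacked by $E$. Then $E$ fails to defend $a$ iff $M\cap\A$ attacks $a$ for some $Z$-avoiding model $M\subseteq V_\F$ of $S_\F$. The model can be taken to be maximal among the $Z$-avoiding ones.
\end{lemma}

\begin{proof}
Sentences of $V_\F$ are derived using support rules only. So $M\cap\A$ is closed for every model $M\subseteq V_\F$ of $S_\F$. Conversely, each closed set $B$ equals $M\cap\A$ for the model $M=\Th(B)\cap V_\F$. Finally, $E$ does not attack $M\cap\A$ iff $M$ avoids $Z$, and enlarging $M$ preserves the attack on $a$.
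\end{proof}

For the lower bounds, we show that every class of unbounded dimension can enforce many binary choices. Independence alone does not give this: it says nothing about partial bodies with several sentences, and the witnesses may be very large or hard to find.

\begin{lemma}\label{lem:gadget}
In case (i), given $n\ge1$, one can construct in time polynomial in $n$ a rule set $G\in\C$, a set $Z$ of its sentences, and non-empty sets $U_i^0,U_i^1$ $(i\le n)$ of its sentences, such that:
\begin{enumerate}
\item[(a)] for each $\beta\in\{0,1\}^n$, some $Z$-avoiding model of $G$ contains $\bigcup_iU_i^{\beta_i}$;
\item[(b)] for each $i$, no $Z$-avoiding model of $G$ contains $U_i^0\cup U_i^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Making the witnesses uniform.} For some $e$ with $2\le e\le r$, members $S$ of $\C$ have arbitrarily long independent sequences of rules
\[\rho_i=(a_{i,0}\leftarrow a_{i,1},\dots,a_{i,e}).\]
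The \emph{pattern} of an index set $j_1<\dots<j_k$ records which of the sentences $a_{j_s,p}$ are equal and which rules of $S$ hold among them, naming $a_{j_s,p}$ by $(s,p)$. There are finitely many patterns on $r+1$ indices. By Ramsey's theorem, there are arbitrarily large index sets all of whose $(r+1)$-subsets have the same pattern. One pattern occurs in this way for arbitrarily large sets, and we fix it.

An equality or a rule involves at most $r+1$ indices. So for each $k\ge r+1$ the fixed pattern determines the pattern of such a set of $k$ indices. Let $G_k$ be the restriction of $S$ to the sentences of these $k$ rules, renumbered $\rho_1,\dots,\rho_k$. Then $G_k\in\C$ by heredity, and $G_k$ can be written down in time polynomial in $k$. Any $h\ge r+1$ of its indices induce a copy of $G_h$, with their order preserved. The rules $\rho_1,\dots,\rho_k$ remain independent in $G_k$, since models of $S$ restrict to models of $G_k$.

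\emph{Finding a binary choice.} A \emph{word} is a sequence $u=u_1\cdots u_k$, with $k\ge r+1$, of subsets of $\{1,\dots,e\}$. Put $[u]=\{a_{i,p}:p\in u_i\}$. Call $u$ \emph{good} if $G_k$ derives none of $a_{1,0},\dots,a_{k,0}$ from $[u]$. For $1\le p\le e$ consider the alphabet
\[\Gamma_p=\bigl\{\{1,\dots,p\},\{p+1\},\dots,\{e\}\bigr\}.\]
All words over $\Gamma_1$ are good, by independence, and no word over $\Gamma_e$ is. Choose $p$ such that all words over $\Gamma_p$ are good but some word $u$ over $\Gamma_{p+1}$ is not. Let $h$ be the length of $u$. Obtain $u^0$ and $u^1$ from $u$ by replacing each letter $\{1,\dots,p+1\}$ with $\{1,\dots,p\}$ and with $\{p+1\}$, respectively. These are words over $\Gamma_p$, and $[u^0]\cup[u^1]=[u]$. The pattern and these words depend only on $\C$, so they are constants of the construction.

Take $G=G_{nh}$ and $Z=\{a_{j,0}:j\le nh\}$. Cut the indices into $n$ intervals of length $h$, and let $U_i^b$ be the copy of $[u^b]$ on the $i$th interval. The word $u^{\beta_1}\cdots u^{\beta_n}$ is over $\Gamma_p$ and hence good, which gives (a). The $i$th interval induces a copy of $G_h$ in which $U_i^0\cup U_i^1$ is the copy of $[u]$. This gives (b).
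\end{proof}

All our reductions in case (i) use one framework. Let $\varphi$ be a CNF over $n\ge1$ variables, partitioned as $W\cup X\cup Y$. Assume that it includes the clause $x\vee\neg x$ for every variable $x$. Apply Lemma~\ref{lem:gadget}, and write $U_{x}=U_i^1$ and $U_{\neg x}=U_i^0$ for the $i$th variable $x$.

The assumptions of $\F_\varphi$ are the sentences of $G$, the literals over $W\cup X$, and three further sentences $g,s,t$. Its rules are those of $G$ and the following, where the $p_\ell$ and $q_C$ are new non-assumptions:
\begin{align*}
p_\ell&\leftarrow \{\ell\}\cup U_\ell&&\text{for each literal $\ell$ over $W\cup X$},\\
p_\ell&\leftarrow U_\ell&&\text{for each literal $\ell$ over $Y$},\\
q_C&\leftarrow p_\ell&&\text{for each clause $C$ and each $\ell\in C$},\\
\overline t&\leftarrow\{q_C: C\text{ a clause of }\varphi\}.
\end{align*}
In addition, let $s$ and each sentence of $G$ attack itself. Let complementary literals attack each other. Let $g$ attack each member of $Z$, let $s$ attack each literal over $X$, and let $t$ attack $s$. The support rules are exactly $G$, so $\F_\varphi\in\ABA[\C]$.

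Call $E$ a \emph{candidate} if it consists of literals, no two complementary, and possibly $g$ and $t$.

\begin{lemma}\label{lem:red}
In $\F_\varphi$:
\begin{enumerate}
\item[(a)] $E$ is admissible iff it is a candidate, it contains $t$ if it contains a literal over $X$, and it defends $t$ if it contains $t$;
\item[(b)] a candidate $E$ containing $g$ defends $t$ iff no satisfying assignment of $\varphi$ makes all literals in $E$ true.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every conflict-free set is a candidate. A candidate contains no sentence of $G$, so it is closed and derives no $p_\ell$. It is therefore conflict-free. Nothing attacks $g$, and each literal attacks every set containing its complement. The only other attackers of a literal over $X$ are the sets containing $s$. The set $\{s\}$ is closed, and a candidate attacks it iff the candidate contains $t$.

(b) Suppose that a closed set $B$ attacks $t$ and is not attacked by $E$. Then $B$ is a model of $G$, and it avoids $Z$ because $g\in E$. For each variable $x$, the set $B$ derives at least one of $p_x,p_{\neg x}$, because of the clause $x\vee\neg x$. It derives at most one, by Lemma~\ref{lem:gadget}(b). So the derived sentences $p_\ell$ describe an assignment, and this assignment satisfies $\varphi$. If $\ell\in E$, then the complement of $\ell$ is attacked by $E$ and is not in $B$. Hence $\ell$ is true.

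Conversely, take a satisfying assignment that makes the literals in $E$ true. Lemma~\ref{lem:gadget}(a) gives a $Z$-avoiding model, within the sentences of $G$, that contains $U_\ell$ for all true $\ell$. Add the true literals over $W\cup X$. The resulting set is closed, attacks $t$, and is not attacked by $E$.
\end{proof}

Defence is monotone in $E$. By (a), an admissible set of $\F_\varphi$ therefore stays admissible when we add $g$, or a literal of a variable in $W$ that it does not yet mention. Consequently,
\begin{equation}\label{eq:cred}
\text{if }W=\emptyset,\text{ then some admissible set contains }t\iff\exists X\forall Y\,\neg\varphi.
\end{equation}
For the forward direction, add $g$, apply (b), and extend the literals of the set to an assignment of $X$. For the converse, take $g$, $t$ and the literals of a witnessing assignment.

\subsection{Verification}

\begin{proposition}\label{prop:ver}
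The claims of Theorem~\ref{thm:main} about $\mathbf{VER}$ hold.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} In any framework, being closed, conflict-free or set-stable can be checked with polynomially many computations of $\Th$. A failure of defence is witnessed by a closed set, so $\pb{VER}\adm$ is always in $\coNP$.

In cases (ii) and (iii), compute the set $Z$ of assumptions attacked by the given set $E$, and apply Proposition~\ref{prop:list} to $S_\F$. By Lemma~\ref{lem:defence}, $E$ defends itself iff no listed set $M$ is a $Z$-avoiding model such that $M\cap\A$ attacks $E$. This takes polynomial time in case (ii) and time $N^{O(\log N)}$ in case (iii).

A set is preferred iff it is admissible and no proper superset is. This gives the bounds for $\pb{VER}\prf$ in all cases.

\emph{Lower bounds in case (i).} If $W=X=\emptyset$, then by Lemma~\ref{lem:red} the set $\{g,t\}$ is admissible iff $\varphi$ is unsatisfiable. If $W=\emptyset$, then $\{g\}$ is admissible, and every larger admissible set contains $t$. Since $g$ can be added to any admissible set, \eqref{eq:cred} shows that $\{g\}$ is preferred iff $\exists X\forall Y\,\neg\varphi$ is false.
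\end{proof}

\subsection{Existence and Acceptance}

\begin{proposition}\label{prop:acc}
The claims of Theorem~\ref{thm:main} about $\mathbf{EX}$, $\mathbf{NE}$, $\mathbf{CA}$ and $\mathbf{SA}$ hold.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Without facts, $\Th(\emptyset)=\emptyset$ and $\emptyset$ is admissible. This gives the constant entries. Every admissible set lies in a preferred one, so $\mathbf{EX}$, $\mathbf{NE}$ and $\mathbf{CA}$ coincide for the two semantics. All remaining bounds follow by guessing an extension (a counterexample, for $\mathbf{SA}$) and applying Proposition~\ref{prop:ver}.

\emph{Lower bounds in case (i).} No rule has head $t$, so $t\in\Th(E)$ iff $t\in E$. Thus \eqref{eq:cred} shows that $\mathbf{CA}$ is $\Sig2$-hard.

For $\mathbf{NE}$, take $W=\emptyset$ and form $\F'_\varphi$ by also letting $s$ attack $g$. The only effect on Lemma~\ref{lem:red} is that an admissible set containing $g$ must contain $t$. We can still add $g$ to an admissible set containing $t$, so \eqref{eq:cred} persists. Every non-empty admissible set now contains $t$. Hence one exists iff $\exists X\forall Y\,\neg\varphi$.

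Finally, we claim that $t$ is in all preferred extensions of $\F_\varphi$ iff $\forall W\exists X\forall Y\,\neg\varphi$. Every preferred extension $E$ contains $g$ and a full assignment to $W$. Suppose that the formula is true and $t\notin E$. Then $E$ has no literal over $X$. Adding $t$ and a witnessing assignment to $X$ gives a larger admissible set, which is impossible.

Now suppose that the formula fails at an assignment $\omega$ to $W$. Extend the admissible set $\omega\cup\{g\}$ to a preferred extension. If this contained $t$, then by Lemma~\ref{lem:red}(b) any completion of its literals over $X$ would be a witness for $\omega$. So it does not contain $t$.
\end{proof}

\subsection{Extension Enumeration}

The $\nOP$ entries are inherited from AFs, which completes the proof of Theorem~\ref{thm:main} given Proposition~\ref{prop:list}. Those entries are the same in both tables, but an oracle separates the two cases.

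\begin{proposition}
Let $\sigma\in\{\adm,\prf\}$. In case (ii), $\pb{EE}\sigma$ has an output-polynomial algorithm with an $\NP$ oracle. In case (i) it has none, unless $\Sig2=\PT^{\NP}$.
\end{proposition}

\begin{proof}
In case (ii) admissibility is in $\PT$, so the oracle can find an admissible set that has not been listed. For $\prf$, ask instead for one not contained in any listed set, and enlarge it to a preferred set by further queries.

In case (i), if $\exists X\forall Y\,\neg\varphi$ is false, then $\emptyset$ is the only $\sigma$ extension of $\F'_\varphi$. Run the algorithm for the time it is allowed on an input with one solution. The formula is false iff it halts having output only $\emptyset$.
\end{proof}

\subsection{Facts}

\begin{proposition}
In cases (i) and (ii), allow arbitrary facts to be added to the frameworks of $\ABA[\C]$. Then $\pb{EX}\adm$ and $\pb{EX}\prf$ become $\Sig2$-complete in case (i) and $\NP$-complete in case (ii). The problem $\pb{SA}\adm$ becomes $\Pii2$-complete and $\coNP$-complete, respectively. All other entries are unchanged.
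\end{proposition}

\begin{proof}
Facts leave $V_\F$ and the dependency graph unchanged. They only remove models, so they do not raise the dimension. Thus the upper bounds for verification still apply, and the other upper bounds follow by guessing an extension.

In case (i), add to $\F'_\varphi$ the fact with head $g$. The closed sets are now the former closed sets that contain $g$. No candidate attacks $g$, and $g$ contributes to no attack on a candidate. So the admissible sets are the former ones that contain $g$, and one exists iff $\exists X\forall Y\,\neg\varphi$.

In case (ii), take an AF with a distinguished vertex $t$. Add assumptions $g,s$ and the fact with head $g$. Let $s$ attack itself and $g$, and let $t$ attack $s$. An admissible set exists iff $t$ is credulously accepted in the AF.

In both constructions no admissible set derives $s$. Hence $s$ is sceptically accepted iff no admissible set exists.
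\end{proof}

\section{Algorithms}\label{sec:alg}

We now prove Proposition~\ref{prop:list}. Neither algorithm needs heredity: each uses only the dimension of its input.

\subsection{Non-Recursive Support}

First contract each strongly connected component of the dependency graph to one sentence. All arcs inside a component come from unary rules, so every model is a union of components. Delete these unary rules, and replace $Z$ by the set of components that meet it. The models, and the $Z$-avoiding ones among them, correspond as before. The dimension does not increase: choosing one preimage for each rule of an independent set gives an independent set of the original rules.

We may therefore order $V$ so that \emph{the head of every rule precedes its body sentences}. The algorithm removes sentences from the end of this order. Removing a sentence usually keeps a maximal model maximal. When it does not, the sentence can be exchanged for another, and we record both alternatives.

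\begin{definition}
A \emph{cube} $Q$ consists of sets $I,O\subseteq V$ and a sequence of two-element sets $\{v_1,w_1\},\dots,\{v_k,w_k\}$, called \emph{pairs}, all pairwise disjoint. The remaining sentences are \emph{free}. A \emph{transversal} is a set consisting of one member of each pair.

A set $K$ of free sentences is a \emph{filling} if $I\cup K\cup T$ is a model for every transversal $T$. A filling $K$ is \emph{saturated} if adding any one further free sentence does not give a filling.

The cube is \emph{proper} if, for each $i$, there are a rule $\rho_i$ and a transversal $T_i$ of the first $i-1$ pairs such that
\begin{itemize}
\item the body of $\rho_i$ contains $v_i$ and $w_i$, and lies in $I\cup T_i\cup\{v_i,w_i\}$;
\item the head of $\rho_i$ is in $O$, or is a member of an earlier pair and not in $T_i$.
\end{itemize}
\end{definition}

Every maximal $Z$-avoiding model is a saturated filling of the proper cube $Q_0$ with $I=\emptyset$, $O=Z$ and no pairs.

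\begin{lemma}\label{lem:cube}
A proper cube that has a filling has at most $3^rd$ pairs.
\end{lemma}

\begin{proof}
Let $K$ be a filling and let $k$ be the number of pairs. The rule $\rho_i$ mentions pair $i$, no later pair, and at most $r-1$ earlier pairs. In particular the rules $\rho_i$ are distinct.

Independently and uniformly at random, give each pair $j$ one of three states: \emph{open}, \emph{fixed to $v_j$}, or \emph{fixed to $w_j$}. Call $i$ \emph{lucky} if pair $i$ is open and every earlier pair mentioned by $\rho_i$ is fixed to its member in $T_i$. This has probability at least $3^{-r}$. So some outcome has at least $3^{-r}k$ lucky indices. It suffices to show that their rules are independent.

Take a pick $(b_i)$ for these rules. Choose a transversal $T$ that respects all fixed pairs, and that contains $b_i$ whenever $i$ is lucky and $b_i\in\{v_i,w_i\}$. This is possible because lucky pairs are open. For lucky $i$, the transversals $T$ and $T_i$ agree on the earlier pairs that $\rho_i$ mentions. So the model $I\cup K\cup T$ contains $b_i$ and not the head of $\rho_i$.
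\end{proof}

Let $Q$ be a proper cube with a free sentence, and let $v$ be the last free sentence. Write $Q^+$ and $Q^-$ for the cubes obtained by moving $v$ to $I$ and to $O$, respectively. Call $v$ \emph{forced} if some rule with head $v$ has its body in $I\cup T$ for some transversal $T$.

An \emph{exchange} $(\rho,w)$ consists of a rule $\rho$ and a free sentence $w\ne v$ with the following properties: the body of $\rho$ contains $v$ and $w$, and for some transversal $T$ the set $I\cup T$ contains all non-free body sentences of $\rho$ but not its head. The cube $Q_{\rho,w}$ is obtained by appending the pair $\{v,w\}$, moving the set $J_{\rho,w}$ of the other free body sentences of $\rho$ to $I$, and moving the head of $\rho$ to $O$ if it is free. The cubes $Q^+$, $Q^-$ and $Q_{\rho,w}$ are all proper.

\medskip
\noindent\textbf{Algorithm 1:} $\mathrm{List}(Q)$.
\begin{enumerate}
\item If $Q$ has more than $3^rd$ pairs, return the empty family.
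\item If $Q$ has no free sentence, return $\{\emptyset\}$.
\item Let $v$ be the last free sentence. If $v$ is forced, return $\{K\cup\{v\}:K\in\mathrm{List}(Q^+)\}$.
\item Otherwise return the following sets:
\begin{enumerate}
\item for each $K\in\mathrm{List}(Q^-)$, the set $K\cup\{v\}$ if it is a filling of $Q$, and $K$ if not;
\item for each exchange $(\rho,w)$ and each $K\in\mathrm{List}(Q_{\rho,w})$, the set $K\cup J_{\rho,w}\cup\{v\}$.
\end{enumerate}
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:list}(a)]
\emph{Completeness.} We show that $\mathrm{List}(Q)$ contains every saturated filling $K$ of a proper cube $Q$, by induction on the number of free sentences. Step 1 is justified by Lemma~\ref{lem:cube}, and step 2 is immediate. If $v$ is forced, then $v\in K$ and $K\setminus\{v\}$ is a saturated filling of $Q^+$.

Suppose that $v$ is not forced, and put $K^-=K\setminus\{v\}$. The body of a rule with head $v$ comes after $v$, so it has no free sentence. As $v$ is not forced, no such body lies in any $I\cup K\cup T$. Deleting $v$ from these models therefore leaves models, and $K^-$ is a filling of $Q^-$.

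If $K^-$ is saturated in $Q^-$, then step 4(a) recovers $K$. This is clear when $v\in K$. When $v\notin K$, the set $K\cup\{v\}$ is not a filling, because $K$ is saturated.

Otherwise $K^-\cup\{w\}$ is a filling of $Q^-$, and hence of $Q$, for some free $w\notin K\cup\{v\}$. Since $K$ is saturated, $K\cup\{w\}$ is not a filling of $Q$, and in particular $v\in K$. Thus, for some transversal $T$, the set
\[M=I\cup K\cup\{w\}\cup T\]
contains the body of a rule $\rho$ but not its head. Both $M\setminus\{w\}$ and $M\setminus\{v\}$ are models, so the body of $\rho$ contains both $v$ and $w$. Therefore $(\rho,w)$ is an exchange, $J_{\rho,w}\subseteq K$, and the head of $\rho$ is not in $K$.

It follows that $K'=K^-\setminus J_{\rho,w}$ consists of free sentences of $Q_{\rho,w}$. It is a filling of that cube: choosing $v$ in the new pair gives the models of the filling $K$, and choosing $w$ gives those of $K^-\cup\{w\}$. It is saturated, because if a sentence $a$ could be added, then choosing $v$ would show $K\cup\{a\}$ to be a filling of $Q$. So step 4(b) recovers $K$.

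\emph{Running time.} The recursion has depth at most $|V|$. A call makes at most one call with the same number of pairs, and at most $r|S|$ calls with one more. A branch appends at most $3^rd+1$ pairs. Hence $\mathrm{List}(Q_0)$ makes at most
\[(|V|+1)\,(1+r|S||V|)^{3^rd+1}\]
calls. Each returned family has at most as many members as there are leaves below the call. Testing a filling involves at most $2^{3^rd}$ transversals. The bound follows.
\end{proof}

\subsection{Recursive Support}

When collective rules lie on cycles, deleting a sentence from a model need not leave a model, and the preceding argument fails. We instead reduce to supports with one premise.

A \emph{shortening} of $S$ replaces each collective rule $z\leftarrow a_1,\dots,a_k$ by one of the rules $z\leftarrow a_j$. Every model of a shortening is a model of $S$. A family of shortenings \emph{covers} $S$ if every model of $S$ is a model of one of them. We build a small cover by adapting the weighted-majority argument of Alon et al.\ \cite{AHHM}.

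Let $\rho_1,\dots,\rho_m$ be the collective rules. For $I,O\subseteq V$ and $1\le i\le m+1$, let $\D_i(I,O)$ be the family of sets $D\subseteq\{\rho_i,\dots,\rho_m\}$ with the following property: for every pick for $D$, some model of $S$ contains $I$ and the pick, and avoids $O$ and the heads of $D$. Each such $D$ is independent. So the family has at most $(m+1)^d$ members, and it is computable in polynomial time for fixed $r$ and $d$.

\begin{lemma}\label{lem:shrink}
If $\rho_i=(z\leftarrow a_1,\dots,a_k)$, then for some $j$,
\[|\D_{i+1}(I\cup\{a_j\},O\cup\{z\})|\le(1-1/r)\,|\D_i(I,O)|.\]
\end{lemma}

\begin{proof}
Write $\D^j$ for the family on the left. Each $\D^j$ is contained in $\D_{i+1}(I,O)$. The family $\D_i(I,O)$ contains $\D_{i+1}(I,O)$, and it also contains $D\cup\{\rho_i\}$ for each $D\in\bigcap_j\D^j$. Since $k\ge2$,
\[\sum_{j=1}^k|\D^j|\le(k-1)\,|\D_{i+1}(I,O)|+\Bigl|\bigcap_j\D^j\Bigr|\le(k-1)\,|\D_i(I,O)|.\]
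Take the smallest term and use $k\le r$.
\end{proof}

\noindent\textbf{Algorithm 2:} $\mathrm{Cover}(i,I,O)$, first called with $(1,\emptyset,\emptyset)$. The families $\D_i$ always refer to the original rule set $S$.
\begin{enumerate}
\item If $\D_i(I,O)$ is empty, return.
\item If $i=m+1$, output the shortening chosen along the current branch and return.
\item Let $\rho_i=(z\leftarrow a_1,\dots,a_k)$, and choose $j$ as in Lemma~\ref{lem:shrink}.
\item Shorten $\rho_i$ to $z\leftarrow a_j$ and call $\mathrm{Cover}(i+1,I,O)$.
\item For each $j'\ne j$, shorten $\rho_i$ to $z\leftarrow a_{j'}$ instead and call $\mathrm{Cover}(i+1,I\cup\{a_j\},O\cup\{z\})$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:list}(b)]
\emph{Completeness.} Given a model $M$ of $S$, we follow a branch on which $M$ contains $I$, avoids $O$, and satisfies the shortened rules. On such a branch $\emptyset\in\D_i(I,O)$, so step 1 does not stop it. If $M$ satisfies $z\leftarrow a_j$, follow step 4. Otherwise $a_j\in M$ and $z\notin M$. As $M$ satisfies $\rho_i$, some $a_{j'}$ is not in $M$, and we follow that call in step 5. So the output covers $S$.

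For each output shortening, list the set of sentences from which $Z$ cannot be reached along its unary rules, counting paths of length zero. If the shortening has any $Z$-avoiding model, this set is the greatest one, and it is a model of $S$. A maximal $Z$-avoiding model of $S$ is a model of some output shortening. It therefore equals the set listed for that shortening.

\emph{Running time.} Step 4 does not increase $|\D_i(I,O)|$, and step 5 multiplies it by at most $1-1/r$. A call that passes step 1 has thus been reached using step 5 at most $rd\ln(m+1)$ times. So at each depth there are at most $(1+rm)^{rd\ln(m+1)}$ such calls. Each takes polynomial time and makes at most $r$ further calls. The total is $N^{O(\log N)}$.
\end{proof}

Covers cannot be made polynomial, even for non-recursive rules of dimension one. So Algorithm 1 cannot be replaced by a better choice of cover. To show this we use biclique partitions, as Alon et al.\ \cite{AHHM} do for partial concepts.

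\begin{proposition}\label{prop:ass}
There are non-recursive rule sets of arbitrarily large size $N$, with bodies of size at most $2$ and dimension at most $1$, for which every cover has $\exp(\widetilde\Omega(\log^2N))$ members. Here $\widetilde\Omega$ hides powers of $\log\log N$.
\end{proposition}

\begin{proof}
By \cite[Corollary 3]{BBGJK}, for arbitrarily large $m$ there is a graph of chromatic number $\exp(\widetilde\Omega(\log^2m))$ whose edges are partitioned into $m$ complete bipartite graphs, with sides $X_i$ and $Y_i$. Take the rules $z_i\leftarrow x_i,y_i$. Add $z_j\leftarrow x_i$ if $X_i$ avoids $X_j\cup Y_j$, and add $z_j\leftarrow y_i$ if $Y_i$ does. This set is non-recursive and has size polynomial in $m$.

Let $i\ne j$. Since the two bipartite graphs share no edge, one of $X_i\cap X_j$ and $Y_i\cap Y_j$ is empty, and so is one of $X_i\cap Y_j$ and $Y_i\cap X_j$. In each of the four cases, a side of one graph avoids both sides of the other. The corresponding unary rule shows that the $i$th and $j$th collective rules are not independent.

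Each vertex $u$ gives a model
\[M_u=\{x_i:u\in X_i\}\cup\{y_i:u\in Y_i\}\cup\{z_i:u\notin X_i\cup Y_i\}.\]
If $u\in X_i$ and $u'\in Y_i$, then $M_u$ violates $z_i\leftarrow x_i$ and $M_{u'}$ violates $z_i\leftarrow y_i$. So adjacent vertices need different shortenings, and a cover yields a proper colouring.
\end{proof}

\section{Related Work}\label{sec:rel}

In \cite{KCT}, Karamlou et al.\ established Table~\ref{tab:low} for bipolar ABA, using the fact that its minimal attackers are single assumptions. Their classification follows from Theorem~\ref{thm:main}(ii) for the class of unary rule sets, since the lower bounds there use only AFs. We reason with maximal unattacked closed sets instead. This allows arbitrary derivations of attacks and, as in Example~\ref{ex}, any number of collective supports.

Dimopoulos et al.\ \cite{DNT} and \v{C}yras et al.\ \cite{CHT} studied flat and unrestricted ABA, and our guess-and-check upper bounds follow the approach of \cite{DNT}. What Theorem~\ref{thm:main}(i) adds is that the higher bounds are attained in every hereditary class of bounded rank and unbounded dimension.

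The closest later work is by Lehtonen et al.\ \cite{LRTUW}, who build on the translation of Ulbricht et al.\ \cite{UPRT}. They obtain the lower complexity when the non-redundant arguments can be generated in polynomial time. This covers additive frameworks (bodies of size at most one) and atomic frameworks (bodies consisting of assumptions). Our frameworks can have exponentially many such arguments. With facts added, they include the additive frameworks and those with no assumption as a rule head. Atomic ABA is easier for a different reason: it restricts the derivation of attacks, which we leave free. Collective support is also studied in \cite{BRU,BBBR}, from the viewpoints of instantiation and splitting.

Algorithm 1 draws on the bounds of Balas and Yu \cite{BY} and Alekseev \cite{Alekseev} for maximal independent sets in graphs without large induced matchings. Yolov \cite{Yolov} extended those bounds to hypergraphs of bounded rank, and the recording of exchanges and the extraction of a matching follow this line of work. In our terms it concerns rules whose heads are all forbidden. Here a head may be allowed, may occur in further bodies, and switches its rules off when present. Nourine and Vilmin \cite{NV} study the related problem of listing maximal consistent closed sets, with time measured against the output size.

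The idea behind Algorithm 2, counting shattered sets to guide a default choice, comes from the quasi-polynomial Sauer--Shelah--Perles lemma of Alon et al.\ \cite[Theorem 12]{AHHM}. Our dimension is an analogue of their VC dimension for partial concepts. We use an effective version with up to $r$ alternatives at each step.

\section{Conclusions and Future Work}\label{sec:conc}

For hereditary classes of non-recursive support rules of bounded rank, we determined exactly when the complexity classification of bipolar ABA survives, assuming $\PT\neq\NP$. It survives when the dimension is bounded. Otherwise seven of its entries rise by one level. With recursive support, the same parameter separates quasi-polynomial verification of admissibility from $\coNP$-complete verification.

We leave open whether the recursive case admits a polynomial algorithm. Proposition~\ref{prop:ass} rules out polynomial covers, but it is not a lower bound for verification. Support rules of unbounded rank, and joint restrictions on supports and attacks, are also outside our classification. Finally, we have not implemented the algorithms, and practical use would call for a smaller exponent than $3^rd$.

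\end{document}
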